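# Threshold voltage optimization with bounded fan-in: an approximation ratio below half the depth

Claude

*Autonomous unpublished manuscript*

We study the assignment of threshold voltages to gates so that leakage power is minimized and the total negative slack is best possible. Daboul, Held, Vygen, and Wittke gave a $k$-approximation algorithm, where $k$ is the maximum number of gates on a path. The ratio $k/2$ was later obtained for the time-cost tradeoff problem, using the ellipsoid method.

We keep the two delay assumptions of the $k$-approximation and consider single-output gates with fan-in at most $\Delta$ and $z$ voltage levels. For $k\ge2$ and $0<\varepsilon\le1$ we give a deterministic algorithm with ratio
$$\frac k2-\frac{\lfloor k/2\rfloor-1}{\Delta z}+\varepsilon k .$$
For $k\ge4$, fixed $\Delta$ and $z$, and small $\varepsilon$, this beats $k/2$ by a constant factor.

For fixed $\varepsilon$, the bound on the number of critical path queries is of the same order as for the $k$-approximation. If moreover the data are polynomially bounded integers, $O(kz)$ full delay calculations and $kz\cdot m^{1+o(1)}$ additional time suffice on a circuit of size $m$.

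**Key words:** $V_t$ optimization; leakage power; time-cost tradeoff; LP rounding; multiplicative weights

## 1 INTRODUCTION

Lowering the threshold voltage ($V_t$) of a gate makes it faster but increases its leakage. A cell library offers only a few $V_t$ levels, and its gates have only a few inputs. The number $k$ of gates on a signal path is limited by the clock period, while the total number of gates can be in the millions. One therefore wants a guarantee that is independent of the circuit size, and a running time that grows slowly with it.

If each gate has a single delay, determined by its own level, the task is the discrete time-cost tradeoff (TCT) problem of depth $k$. Skutella [16] gave bicriteria algorithms, which may exceed the deadline, and an $l$-approximation for delays in $\{0,\dots,l\}$. Svensson [17] showed that a constant ratio for unbounded depth is NP-hard under the unique games conjecture.

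Daboul, Held, Vygen, and Wittke [7] adapted the primal-dual method of Bar-Yehuda and Even [2] to $V_t$ optimization. Their main theorem gives the ratio $k$ under two monotonicity assumptions on the delays. For a gate set $\mathcal G$, the algorithm asks a timer for $O(z|\mathcal G|)$ critical paths. This is a quadratic time bound when a query takes linear time.

Daboul, Held, and Vygen [6] improved the ratio for the TCT problem to $k/2$. They solve a covering LP by the ellipsoid method and round it with one threshold per layer, following Lovász [14] and Aharoni, Holzman, and Krivelevich [1]. For $k\ge 4$ and $n$ jobs with two modes each, their deterministic rounding loses a factor $\frac k2-\frac{k}{128n}$, so the saving over $k/2$ vanishes on large instances. To our knowledge, $k/2$ has remained the best ratio in terms of the depth, even for bounded fan-in.

Without a bound on $\Delta z$, the integrality gap of this LP is $k/2$ [1, 6]. Under the unique games conjecture, ratios below $(k+2)/4$ are NP-hard for the TCT problem [6], and ratios below $k/2$ are NP-hard for the more general vertex cover problem in $k$-partite hypergraphs [10]. Mizutani [15] recently extended the ratio $k/2$ to $b$-vertex covers in such hypergraphs.

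## 2 OUR CONTRIBUTION

We show that bounded fan-in and a bounded number of levels allow a ratio below $k/2$. All results assume the delay conditions A1 and A2 of [7], single-output gates (A3), and $k\ge2$; see Section 3. Throughout, let
$$\rho:=\frac k2-\frac{\lfloor k/2\rfloor-1}{\Delta z},\qquad N:=\Delta(z-1)+1 .$$

- We obtain the ratio $\rho+\varepsilon k$ without relaxing any timing constraint (Theorem 1). For example, $\rho\le\frac38(k+1)$ if $\Delta=z=2$. For $k\le3$ we have $\rho=k/2$, and there is no gain over the ratio of [6].
- The algorithm is deterministic, uses no LP solver, and returns a lower bound that certifies the ratio. For fixed $\varepsilon$ it makes $O(z|\mathcal G|)$ path queries.
- For fixed $\varepsilon$ and polynomially bounded integer data, $O(kz)$ delay calculations suffice, regardless of the number of gates. The remaining work is $kz\cdot m^{1+o(1)}$ (Theorem 7).
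- A variant for deep circuits replaces $\rho$ by $\frac k2(1-\frac1N+\frac1{N^2})+\frac52$ (Theorem 8). For even $k$, no ratio below $\frac k2(1-\frac1N)$ can be proved against the covering LP (Proposition 6).

The main new ingredient is a rounding in which each gate passes an unused part of its threshold to its successors, while every threshold stays exactly uniformly distributed. The idea of reusing such slack appears in [6, Theorem 13]. There the slack is a minimum over a whole layer, which causes the dependence on $n$. Uniform thresholds with a bounded sum go back to [1, 14].

The outer loop combines the round-or-cut principle [5] with multiplicative weights [4, 9]; see [11] for the relation between the two. Its subroutine is the algorithm of [7].

Section 3 fixes the model. Section 4 contains the algorithm, an example, and the analysis. Section 5 treats the faster implementation and further variants, and Section 6 concludes.

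## 3 PRELIMINARIES

We use the model of [7]. The timing graph $G=(V,E)$ is acyclic. Its sources are the inputs, and its sinks form the set $V_{\rm out}$ of outputs. The gates $g\in\mathcal G$ own pairwise disjoint nonempty edge sets $E_g$. Let $\mathcal P$ be the set of input-output paths, $\mathcal G(P)$ the set of gates with an edge on $P$, and $k=\max_{P\in\mathcal P}|\mathcal G(P)|$. We assume $k\ge2$ and $z\ge2$.

An assignment $\varphi:\mathcal G\to\{1,\dots,z\}$ determines edge delays $d_\varphi\ge0$, and $d_\varphi(P)$ is their sum along $P$. Level 1 is the fastest, and $\mathbf 1$ assigns it to all gates. The power values satisfy $\mathrm{power}(g,1)\ge\dots\ge\mathrm{power}(g,z)\ge0$.

Given a delay bound $T$ and an output $v$, let $\mathrm{slack}(v,\varphi)$ be the minimum of $T-d_\varphi(P)$ over the paths $P\in\mathcal P$ ending in $v$. The total negative slack is $\mathrm{TNS}(\varphi)=\sum_{v\in V_{\rm out}}\min\{0,\mathrm{slack}(v,\varphi)\}$. The problem is
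$$\text{minimize }\ \mathrm{cost}(\varphi):=\sum_{g\in\mathcal G}\big(\mathrm{power}(g,\varphi(g))-\mathrm{power}(g,z)\big)\quad\text{subject to }\ \mathrm{TNS}(\varphi)=\mathrm{TNS}(\mathbf 1).\tag{1}$$
We denote its optimum by OPT. An approximation ratio for this objective also holds for the total power.

Our assumptions are the following.

- **A1** No edge delay grows when the level of a gate is lowered.
- **A2** For $P\in\mathcal P$, lowering the levels of gates outside $\mathcal G(P)$ does not decrease $d_\varphi(P)$.
- **A3** Every gate $g$ has a single output: $E_g$ is the set of edges entering some vertex $o_g$.

A3 is not required in [7], but some circuit structure is needed to beat the ratio $k$. If the sets $E_g$ are arbitrary, disjoint timing paths can encode the edges of any $k$-uniform hypergraph, and the factor $k$ for its vertex cover problem is optimal under the unique games conjecture [13]. Section 5.3 relaxes A3.

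The *gate graph* $H$ has vertex set $\mathcal G$. It has an edge $(g,h)$ if $G$ contains an $o_g$-$o_h$-path with no gate output in its interior. By A3, $H$ is acyclic, its paths have at most $k$ vertices, and the gates of each $P\in\mathcal P$ form a path in $H$. We assume that $H$ is given with the netlist. The *fan-in* $\Delta$ is its maximum in-degree, and $m:=|V|+|E|+|E(H)|$.

For an output $v$ let $T_v:=T-\min\{0,\mathrm{slack}(v,\mathbf 1)\}$. A path $P\in\mathcal P$ ending in $v$ is *late* under $\varphi$ if $d_\varphi(P)>T_v$. By A1 we have $\mathrm{slack}(v,\varphi)\le\mathrm{slack}(v,\mathbf 1)$ for all $v$. Hence $\varphi$ is feasible if and only if no path is late.

As in [7], $\theta$ denotes the time needed to find and traverse a late path, or to report that there is none. Running times count arithmetic operations. We write $\langle n\rangle:=\{0,\dots,n-1\}$ and $x(A):=\sum_{u\in A}x_u$.

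## 4 $V_t$ OPTIMIZATION ALGORITHM

A *step* is a pair $u=(g,i)$ with $2\le i\le z$. It stands for moving $g$ from level $i$ to level $i-1$, at cost
$$c_u:=\mathrm{power}(g,i-1)-\mathrm{power}(g,i).$$
Let $U$ be the set of all steps and $U_g$ the set of steps of $g$. A set $S\subseteq U$ of *bought* steps defines the assignment
$$\varphi_S(g):=\max\big(\{1\}\cup\{i:(g,i)\in U\setminus S\}\big).$$
All steps $(g,i)$ with $i>\varphi_S(g)$ are in $S$, so $\mathrm{cost}(\varphi_S)\le c(S)$.

If $P$ is late under $\varphi$, we call
$$C(P,\varphi):=\{(g,\varphi(g)):g\in\mathcal G(P),\ \varphi(g)\ge2\}$$
a *conflict*. A conflict has at most $k$ elements, and $C(P,\varphi_S)$ is disjoint from $S$.

Algorithm 1 maintains a weight $p_u\ge0$ for every step. In each iteration it rounds the weights to a set $S$, repairs the remaining timing violations, and raises the weights of the steps that were loaded during the repair.

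```
1  η ← ε/6;   R ← ⌈η⁻³ ln(4/η)⌉;   p ← 0
2  for t = 1, …, R do
3      S ← Round(p) ∪ {u ∈ U : c_u = 0}
4      (S', f, Y) ← Repair(S)
5      for u ∈ U with c_u > 0 do
6          p_u ← ( p_u + η (f_u / c_u)(p_u + η) ) / (1 + η²)
7  return the cheapest of the R assignments φ_{S'}
```
**Algorithm 1:** $V_t$ optimization by rounding and repair

The procedure Repair is the primal-dual algorithm of [7], started from $S$.

```
1  S' ← S;   f ← 0;   Y ← 0
2  while some path P is late under φ_{S'} do
3      C ← C(P, φ_{S'});   γ ← min{c_u − f_u : u ∈ C}
4      Y ← Y + γ;   f_u ← f_u + γ for all u ∈ C
5      S' ← S' ∪ {u ∈ C : f_u = c_u}
6  return (S', f, Y)
```
**Algorithm 2:** Repair($S$)

We describe Round as a random experiment and derandomize it in Section 4.2. Suppose first that $\Delta z\le1/\eta$.

**Layers.** A gate belongs to layer $\ell$ if a longest path of $H$ ending in it has $\ell$ vertices. We subdivide edges that skip layers by dummy gates, which have no steps. There are then $O(km)$ gates. Each gate outside layer 1 has between 1 and $\Delta$ predecessors, all in the preceding layer.

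Let $n:=\lfloor k/2\rfloor$. Layers $1,\dots,n$ form the first *segment* and layers $n+1,\dots,2n$ the second. If $k$ is odd, layer $k$ forms a third segment.

**Thresholds.** Let $M:=\Delta z$, $L:=2\lceil1/(\eta M)\rceil$, and $Q:=ML$. Then $Q$ is even and $2/\eta\le Q\le4/\eta$. The *value* of a step is $a_u:=\min\{Q,\lfloor Qp_u\rfloor\}$. Every gate receives a threshold $b_g\in\langle Q\rangle$, and Round returns
$$S=\bigcup_g\{u\in U_g:a_u>b_g\}.\tag{2}$$
Each threshold has the form
$$b_g=LJ+\sigma_g,\tag{3}$$
where the *digit* $J\in\langle M\rangle$ is common to the layer of $g$, and the *carry* $\sigma_g\in\langle L\rangle$ may depend on $g$.

Draw $X\in\langle Q\rangle$ and $J_2,\dots,J_n\in\langle M\rangle$ uniformly and independently. Write $X=X_0+\beta Q/2$ with $X_0\in\langle Q/2\rangle$ and $\beta\in\{0,1\}$. All gates in the first layer of a segment get the same threshold. For the two or three segments these thresholds are
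$$\begin{cases}X,\quad Q-1-X&\text{if $k$ is even,}\\ X,\quad X_0+(1-\beta)Q/2,\quad Q-1-2X_0-\beta&\text{if $k$ is odd.}\end{cases}\tag{4}$$
Each of these numbers is uniform on $\langle Q\rangle$. Their sum is at most $Q$ in the even case and at most $3Q/2$ in the odd case. By (3) they determine the digits and carries of the first layers.

For $i=2,\dots,n$, the $i$-th layer of the first segment has digit $J_i$, and the $i$-th layer of the second segment has digit $M-1-J_i$.

**Carries.** Let $h$ be a gate that is not in the first layer of its segment. There are at most $M$ pairs $(g,\alpha)$ where $g$ is a predecessor of $h$ and $\alpha\in\{0\}\cup\{a_u:u\in U_g\}$. Before any random choice, fix a list $(g_1,\alpha_1),\dots,(g_M,\alpha_M)$ of all these pairs, with repetitions if necessary.

Once the carries of the predecessors are known, write
$$\sigma_{g_r}-\alpha_r=s_r-Lj_r\qquad\text{with } s_r\in\langle L\rangle,\ j_r\in\mathbb Z\qquad(r=1,\dots,M).\tag{5}$$
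For every $j\in\langle M\rangle$ that occurs among $j_1,\dots,j_M$, let $\pi(j)$ be an index $r$ that minimizes $s_r$ subject to $j_r=j$. These indices are distinct, so we can extend $\pi$ to a bijection $\langle M\rangle\to\{1,\dots,M\}$. Ties and the extension are decided by a fixed rule that uses only the numbers $s_r$ and $j_r$. If $J$ is the digit of the layer preceding $h$, we set
$$\sigma_h:=s_{\pi(J)}.$$

**Large $\Delta z$.** If $\Delta z>1/\eta$, no carries are needed. Put $Q:=2\lceil1/\eta\rceil$ and group the layers into pairs and, for odd $k$, one triple. Draw a single uniform $X\in\langle Q\rangle$. Give the layers of each pair the two thresholds in (4), and the layers of the triple the three thresholds. Return (2).

### 4.1 Example

One threshold per layer is not enough, even for $\Delta=1$ and $z=2$. Let $k$ be even. For every vector in $\langle Q\rangle^k$, take a separate chain of $k$ inverters whose steps have these values, with $p_u=a_u/Q$ and unit costs.

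With layer thresholds $b_1,\dots,b_k$, an average chain buys $\sum_\ell(Q-1-b_\ell)/Q$ steps, and its weight is $k(Q-1)/(2Q)$. If the rounding is to cost at most the total weight, we need $\sum_\ell b_\ell\ge k(Q-1)/2$. The chain with values $(b_1,\dots,b_k)$ then buys nothing, and the weight of its unbought steps is at least $\frac k2(1-\frac1Q)$.

Now use carries, say with $M=2$ and $L=10$. Consider an inverter with value 13 and carry 7.

- For digit 0 its threshold is 7. The step is bought, and 7 units are unused.
- For digit 1 its threshold is 17. The step is not bought, and 4 units are unused.

The next inverter receives the carry 7 or $4=(7-13)\bmod 10$, so this part of its threshold is already paid for. The proof of Lemma 3 shows that the unbought weight of every chain is now at most $k/4+1/2$.

### 4.2 Algorithm analysis

Let $\mathcal C$ be the family of all conflicts. We compare our solution with
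$$\mathrm{LP}:=\min\Big\{\sum_{u\in U}c_ux_u:\ x\ge0,\ x(C)\ge1\text{ for all }C\in\mathcal C\Big\}.$$
A *packing* is a vector $y\in\mathbb R_{\ge0}^{\mathcal C}$ whose *loads* $\sum_{C\ni u}y_C$ are at most $c_u$ for all $u$. By weak duality, its *value* $\sum_Cy_C$ is at most LP. The lower bound in [7] is the value of such a packing.

**Theorem 1.** *Assume A1–A3, $k\ge2$, and $0<\varepsilon\le1$. Algorithm 1 deterministically yields a feasible solution $\bar\varphi$ of (1) and a number $B\le\mathrm{LP}\le\mathrm{OPT}$ such that*
$$\mathrm{cost}(\bar\varphi)\le\Big(\frac k2-\frac{\lfloor k/2\rfloor-1}{\Delta z}+\varepsilon k\Big)B .$$
*Its running time is $O\big(\varepsilon^{-3}\log(2/\varepsilon)\cdot(z|\mathcal G|\theta+\varepsilon^{-2}zkm)\big)$.*

For fixed $\varepsilon$ and $\theta=\Omega(m)$ this is $O(z|\mathcal G|\theta)$, as in [7], because $k\le|\mathcal G|$. We need one lemma for each subroutine. The first restates the argument of [7].

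**Lemma 2.** *Assume A1 and A2. Every conflict is nonempty, and $\mathrm{LP}\le\mathrm{OPT}$. Repair($S$) stops after at most $|U|$ iterations with $\varphi_{S'}$ feasible. It returns the loads $f$ and the value $Y$ of a packing that uses only conflicts disjoint from $S$, and $c(S'\setminus S)\le kY$.*

*Proof.* Let $\varphi^*$ be an optimum solution; it exists because $\mathbf 1$ is feasible. Let $P$, ending in $v$, be late under $\varphi$. Suppose that $\varphi^*(g)\ge\varphi(g)$ for all $g\in\mathcal G(P)$, and let $\psi$ be the pointwise minimum of $\varphi$ and $\varphi^*$. Then A2 and A1 give
$$d_\varphi(P)\le d_\psi(P)\le d_{\varphi^*}(P)\le T_v,$$
a contradiction. Hence every conflict meets $\{(g,i):i>\varphi^*(g)\}$, a set of cost OPT. This proves the first two claims.

In each iteration of Repair, $C$ is nonempty and disjoint from the current set $S'\supseteq S$, and at least one of its steps is added to $S'$. This bounds the number of iterations. Increasing $y_C$ by $\gamma$ in each iteration defines the packing. Every $u\in S'\setminus S$ has $f_u=c_u$, so $c(S'\setminus S)\le f(U)\le kY$. □

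**Lemma 3.** *Assume A3 and $k\ge2$. Round($p$) can be implemented deterministically in time $O(\eta^{-2}zkm)$ so that its output $S$ satisfies:*

1. *$u\in S$ whenever $p_u\ge1$;*
2. *$p(C)\le\rho+\eta k$ for every conflict $C$ disjoint from $S$;*
3. *$c(S)\le\sum_uc_up_u$.*

*Proof.* If $p_u\ge1$, then $a_u=Q$ exceeds every threshold. This gives the first property. Now suppose that $\Delta z\le1/\eta$.

*The second property holds for every outcome.* Let
$$w_g:=\max\big(\{0\}\cup\{a_u:u\in U_g\setminus S\}\big)\le b_g .$$
We claim that every edge $(g,h)$ inside a segment satisfies
$$\sigma_h\le b_g-w_g.\tag{6}$$
The pair $(g,w_g)$ occurs in the list of $h$, say at position $r$. If $J$ is the digit of the layer of $g$, then (3) and (5) give
$$0\le b_g-w_g=L(J-j_r)+s_r .$$
Since $s_r<L$, we have $J\ge j_r$. If $J>j_r$, then $b_g-w_g\ge L>\sigma_h$. If $J=j_r$, then $b_g-w_g=s_r\ge s_{\pi(J)}=\sigma_h$ by the choice of $\pi$. This proves (6).

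Consider a path $h_1,\dots,h_q$ inside a segment. To bound its $w$-sum, we may extend it backwards until $h_1$ is in the first layer of the segment. Let $J^{(i)}$ be the digit of the $i$-th layer of the segment. By (3) and (6),
$$w_{h_i}\le LJ^{(i)}+\sigma_{h_i}-\sigma_{h_{i+1}}\quad(i<q),\qquad w_{h_q}\le LJ^{(q)}+\sigma_{h_q}.$$
The carries telescope, and we obtain
$$\sum_{i=1}^qw_{h_i}\le b_{h_1}+L\sum_{i\ge2}J^{(i)},\tag{7}$$
where the last sum runs over all later layers of the segment.

Now add the right-hand sides of (7) over all segments. By (4), the first layers contribute at most $Q(k/2-(n-1))$. For each $i=2,\dots,n$, the two digits contribute $L(M-1)=Q(1-1/M)$. So the $w$-sum of any path is at most
$$Q\Big(\frac k2-\frac{n-1}{M}\Big)=Q\rho .$$
A conflict $C$ disjoint from $S$ contains at most one step from each gate of some path. Hence $a(C)\le Q\rho$. Each $u\notin S$ has $a_u<Q$ and thus $p_u<(a_u+1)/Q$. Therefore $p(C)\le\rho+k/Q\le\rho+\eta k$.

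*The third property holds in expectation.* In every layer, the digit is uniform and independent of the vector of carries of that layer. In a first layer this holds because the common threshold is uniform on $\langle ML\rangle$. In the $i$-th layer, $i\ge2$, it holds because the carries depend only on $X,J_2,\dots,J_{i-1}$.

We show by induction along a segment that every carry is uniform on $\langle L\rangle$. This is true in the first layer. For a later gate $h$, each $s_r$ is a fixed cyclic shift of $\sigma_{g_r}$ and hence uniform. The numbers $s_r$ and the bijection $\pi$ depend only on the carries of the preceding layer. Given these carries, $\pi(J)$ is a uniform index. Thus
$$\Pr[\sigma_h=s]=\frac1M\sum_{r=1}^M\Pr[s_r=s]=\frac1L .$$
This does not require the carries of different gates to be independent.

It follows that every $b_g$ is uniform on $\langle Q\rangle$. Hence $\Pr[u\in S]=a_u/Q\le p_u$ and $\mathbb E[c(S)]\le\sum_uc_up_u$.

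*Derandomization.* We use conditional expectations. For all gates $g$ and all $s\in\langle L\rangle$, compute in reverse layer order
$$F_g(s):=\frac1M\sum_{j\in\langle M\rangle}c\big(\{u\in U_g:a_u>Lj+s\}\big)+\frac1M\sum_{h,\alpha}F_h\big((s-\alpha)\bmod L\big).\tag{8}$$
The last sum has one term for each occurrence of a pair $(g,\alpha)$ in the list of a gate $h$. It is empty in the last layer of a segment.

The variables $X,J_2,\dots,J_i$ determine the steps bought in the first $i$ layers of all segments, and the carries in the $(i+1)$-st layers. Let $\Phi_i$ be the cost of these steps plus the sum of $F_g(\sigma_g)$ over the $(i+1)$-st layers. Then $\Phi_n=c(S)$. Since every $\pi$ is a bijection, (8) says precisely that the average of $\Phi_{i+1}$ over $J_{i+1}$ equals $\Phi_i$. In particular, $\mathbb E[\Phi_1]=\mathbb E[c(S)]$.

Choose $X$ to minimize $\Phi_1$, and then successively $J_i$ to minimize $\Phi_i$. This gives
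$$c(S)=\Phi_n\le\dots\le\Phi_1\le\sum_uc_up_u .$$
As $z\le M$, the tables (8) take $O(QM)$ operations per gate on average. Each layer is then evaluated for at most $Q$ choices, at $O(M)$ operations per gate. The total is $O(km\cdot QM)=O(\eta^{-2}km)$.

*The case $\Delta z>1/\eta$.* The $k$ layer thresholds are uniform and sum to at most $Qk/2$. Since $k/2-\rho\le k/(2\Delta z)\le\eta k/2$, every conflict disjoint from $S$ has
$$p(C)\le k/2+k/Q\le\rho+\eta k .$$
Again $\mathbb E[c(S)]\le\sum_uc_up_u$. We try all $Q$ values of $X$ in time $O(m+Qz|\mathcal G|)$. □

*Proof of Theorem 1.* Let $p^t$ be the weight vector at the start of iteration $t$, and $p^{R+1}$ the final one. Let $S_t,S'_t,y^t,f^t,Y_t$ be the sets, packing, loads, and value of iteration $t$. Adding steps of cost zero preserves all properties in Lemma 3, and these steps always have weight and load zero. Feasibility and the running time follow from Lemmas 2 and 3.

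We first construct the lower bound. Fix $u$ with $c_u>0$ and put $\lambda_t:=f^t_u/c_u\in[0,1]$. If $p_u^t\ge1$, then $u\in S_t$, so $\lambda_t=0$ and the weight decreases. Otherwise $p_u^{t+1}\le1+\eta(1+\eta)$. Hence $p^t_u+\eta\le(1+\eta)^2\le4$ for all $t$. On the other hand, line 6 implies
$$p_u^{t+1}+\eta\ \ge\ (p_u^t+\eta)\,\frac{1+\eta\lambda_t}{1+\eta^2}.$$
We multiply these inequalities and take logarithms. Using $p^1_u=0$, $\ln(1+\eta\lambda_t)\ge\eta\lambda_t/(1+\eta)$, and the choice of $R$, we get
$$\frac{\eta}{1+\eta}\sum_{t=1}^R\lambda_t\ \le\ \ln\frac4\eta+R\eta^2\ \le\ R\eta^2(1+\eta).$$
Thus $\sum_tf^t_u\le\Lambda c_u$ with $\Lambda:=R\eta(1+\eta)^2$. So $\frac1\Lambda\sum_ty^t$ is a packing, and
$$B:=\frac1\Lambda\sum_{t=1}^RY_t\le\mathrm{LP}.\tag{9}$$

Next we bound $D_t:=\sum_uc_up^t_u$. The packing $y^t$ uses only conflicts disjoint from $S_t$. Line 6 and Lemma 3 therefore give
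$$(1+\eta^2)D_{t+1}-D_t=\eta\sum_uf^t_u(p^t_u+\eta)=\eta\sum_Cy^t_C\big(p^t(C)+\eta|C|\big)\le\eta(\rho+2\eta k)Y_t .$$
Summing over $t$, with $D_1=0$ and $D_{R+1}\ge0$, yields
$$\eta\sum_{t=1}^RD_t\le(\rho+2\eta k)\sum_{t=1}^RY_t.\tag{10}$$

By Lemmas 2 and 3, $c(S'_t)\le D_t+kY_t$. Hence
$$\mathrm{cost}(\bar\varphi)\le\frac1R\sum_{t=1}^R(D_t+kY_t)\overset{(10)}{\le}\frac{\rho+3\eta k}{R\eta}\sum_{t=1}^RY_t\overset{(9)}{=}(1+\eta)^2(\rho+3\eta k)B .$$
Since $\eta\le\frac16$ and $\rho\le\frac k2$, the factor in front of $B$ is at most $\rho+\frac{13}{12}\eta k+\frac{49}{12}\eta k\le\rho+\varepsilon k$. □

For rational input, all numbers have bit length polynomial in the input size and $R$. Indeed, the loads are integer multiples of the reciprocal of a common denominator of the costs, and line 6 is affine in $p_u$.

**Corollary 4.** *Assume A1–A3 and $k\ge4$. Problem (1) can be approximated within the factor*
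$$\Big(\frac12-\frac1{10\Delta z}\Big)k$$
*in time polynomial in the input size and $\theta$. For fixed $\Delta$ and $z$ and $\theta=\Omega(m)$, the time is $O(|\mathcal G|\theta)$.*

*Proof.* For $k\ge4$ we have $\lfloor k/2\rfloor-1\ge k/5$. Apply Theorem 1 with $\varepsilon=1/(10\Delta z)$. □

Letting $\varepsilon$ tend to zero bounds the integrality gap.

**Corollary 5.** *Assume A1–A3 and $k\ge2$. Then $\mathrm{OPT}\le\rho\cdot\mathrm{LP}$.*

### 4.3 Sharpness of the analysis

The following instance adapts the gap example of [1, 6] to given values of $\Delta$ and $z$. Recall that $N=\Delta(z-1)+1$.

**Proposition 6.** *For all $\Delta\ge1$, $z\ge2$, and even $k\ge2$, there is an instance satisfying A1–A3 with*
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac k2-\frac{k/2-1}{N}.$$

*Proof.* Take $k$ layers of $\Delta$ gates. A single input drives the first layer, and every gate drives all gates of the next layer. Number the gates of each layer by $j\in\langle\Delta\rangle$. The edges of gate $j$ have delay 0 at level 1, and delay $j(z-1)+i-1$ at level $i\ge2$. Let $\mathrm{power}(g,i)=z-i$ and $T=k(N-1)/2$.

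Label the step $(g,i)$ with the delay of $g$ at level $i$. The steps of a layer have unit cost and carry the labels $1,\dots,N-1$. If the largest delay in layer $\ell$ is $\delta_\ell$, the assignment pays for all steps of this layer with label above $\delta_\ell$. Feasibility means $\sum_\ell\delta_\ell\le T$. So $\mathrm{OPT}\ge k(N-1)-T=T$.

The labels of a conflict sum to at least $T+1$. Dividing all labels by $T+1$ therefore gives an LP solution of cost
$$\frac{kN(N-1)}{2(T+1)}=\frac{NT}{T+1}.$$
Thus $\mathrm{OPT}/\mathrm{LP}\ge(T+1)/N$, which is the claimed bound. □

For $\Delta=1$ and even $k$, this matches Corollary 5 exactly. In general $N>\Delta z/2$, so for even $k$ our saving $k/2-\rho$ is at least half of the largest saving possible against this LP. Section 5.2 narrows the difference for large $k$ and $N$.

## 5 VARIANTS AND IMPLEMENTATION

The proof of Theorem 1 uses the subroutines only through Lemmas 2 and 3, so each can be replaced separately.

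### 5.1 Repair by minimum-cost flows

The implementation in [7] treats many disjoint paths per timing update, and its number of iterations was observed to depend little on the circuit size. We prove a bound of this kind by treating all late paths at once. The flow problem below is the classical dual of the linear time-cost tradeoff problem [8].

We use the following result of van den Brand et al. [3, Theorem 1.1]: a minimum-cost flow in a graph with $m$ edges and polynomially bounded integral demands, capacities, and costs can be computed deterministically in time $m^{1+o(1)}$. The flow can be taken to be integral, since flow rounding takes near-linear time [12]. A *delay calculation* returns $d_\varphi(e)$ for all $e\in E$, for one assignment $\varphi$.

**Theorem 7.** *Assume A1–A3, $k\ge2$, and $0<\varepsilon\le1$. Suppose that $T$, all delays, and all power values are integers bounded by a polynomial in $m$. Then the guarantee of Theorem 1 can be achieved deterministically with $O(\varepsilon^{-3}\log(2/\varepsilon)\,kz)$ delay calculations and additional time*
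$$O\big(\varepsilon^{-3}\log(2/\varepsilon)\,kz\,(m^{1+o(1)}+\varepsilon^{-2}m)\big).$$

*Proof.* The deadlines $T_v$ follow from one delay calculation for $\mathbf 1$. We replace the while loop of Repair by phases. A phase computes the delays for $\varphi=\varphi_{S'}$ and stops the procedure if no path is late. Otherwise it builds the following network from $G$.

- For each gate with $\varphi(g)\ge2$, split $o_g$ into an edge of capacity $c_u-f_u$, where $u=(g,\varphi(g))$.
- Add a source with edges to all inputs, and a sink with edges from all outputs. All edges except the split edges have capacity $c(U)+1$.
- An edge $e\in E$ has profit $2d_\varphi(e)$, and the edge from an output $v$ to the sink has profit $-2T_v-1$. All other profits are zero.

Compute an integral source-sink flow of maximum profit and arbitrary value. After adding a return edge and negating the profits, this is one minimum-cost flow problem.

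A source-sink path has positive profit if it is late, and negative profit otherwise. So every path in a decomposition of the optimum flow is late. Each late path uses a split edge, because its conflict is nonempty. Hence the flow value is at most $c(U)$, and only split edges can be saturated. Every late path contains a saturated edge, since otherwise more flow along it would increase the profit.

Add the flow on each split edge to the corresponding $f_u$, add the flow value to $Y$, and add the steps of all saturated split edges to $S'$. A path decomposition, which need not be computed, shows that $f$ and $Y$ remain the loads and value of a packing of conflicts disjoint from $S$. Every step added to $S'$ has $f_u=c_u$. So the output has the properties stated in Lemma 2.

Suppose that $P$ is still late after $r$ phases. By A1 it was late in each of them, and each of them lowered the level of one of its gates. As $P$ still has a gate above level 1, we get $r<k(z-1)$. Thus one call of Repair needs at most $k(z-1)$ flow computations and $k(z-1)+1$ delay calculations. Adding the time for Round and multiplying by $R$ proves the claim. □

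### 5.2 A better ratio for deep circuits

Up to $\Delta$ entries of each list are reserved for the value 0. They matter only when the digit is 0. We can omit them if we pay for a fresh carry in that case.

**Theorem 8.** *Under their respective assumptions, Theorems 1 and 7 and Corollary 5 remain true with $\rho$ replaced by*
$$\rho':=\frac k2\Big(1-\frac1N+\frac1{N^2}\Big)+\frac52 .$$

*Proof.* We may assume $\rho'<\rho\le k/2$, which implies $k>2N$. It suffices to prove Lemma 3 with $\rho'$. If $N>1/\eta$, then $k/2-\rho'\le\eta k/2$, and the rounding without carries works as before. Otherwise put $M:=N$ and define $L$, $Q$, and the values $a_u$ accordingly.

*Segments.* Let $n:=\lfloor k/(2N)\rfloor$. Divide the first $2Nn$ layers into $2N$ segments of $n$ consecutive layers, indexed by $\nu\in\langle2N\rangle$. The remaining layers alternately get the thresholds $X$ and $Q-1-X$.

Draw $X\in\langle Q\rangle$, $J_1,\dots,J_n\in\langle N\rangle$, and $\tau_0,\dots,\tau_{n-1}\in\langle L\rangle$ uniformly and independently. Let $\tau_i^\nu:=\tau_i$ for $\nu<N$, and $\tau_i^\nu:=L-1-\tau_i$ otherwise. The $i$-th layer of segment $\nu$ has digit $(J_i+\nu)\bmod N$. All carries in its first layer are $\tau_0^\nu$.

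*Carries.* The list of a gate $h$ now has $N-1$ entries. It contains $(g,a_u)$ for all predecessors $g$ and all $u\in U_g$, and is padded with pairs $(g,0)$ for a predecessor $g$. Define a bijection $\pi$ from $\{1,\dots,N-1\}$ to the list positions by the same rule as before. If $h$ is in layer $i+1$ of segment $\nu$ and layer $i$ has digit $J$, set
$$\sigma_h:=\begin{cases}s_{\pi(J)}&\text{if }J\ge1,\\ \tau_i^\nu&\text{if }J=0.\end{cases}$$
By the same induction as in Lemma 3, $\sigma_h$ is uniform conditionally on $J\ge1$. It is also uniform conditionally on $J=0$. Each digit is independent of the carries of its own layer. So all thresholds are uniform, and $\mathbb E[c(S)]\le\sum_uc_up_u$.

*Path bound.* Inequality (6) still holds if $J\ge1$. Indeed, if $w_g=0$, then $b_g-w_g\ge L>\sigma_h$. Otherwise $(g,w_g)$ is in the list, and the earlier argument applies. If $J=0$, then (6) holds after adding $\tau^\nu_i$ to its right-hand side.

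By telescoping, the $w$-sum of a path in segment $\nu$ is at most $\tau_0^\nu$, plus $L$ times the sum of the digits, plus $\tau_i^\nu$ for every $i<n$ whose layer has digit 0. We add these bounds over all segments.

- The numbers $\tau^\nu_0$ sum to $N(L-1)\le Q$.
- For each $i$, every digit occurs in exactly two segments. The digits contribute $LN(N-1)=Q(N-1)$.
- For each $i<n$, digit 0 occurs in two segments $\nu$ and $\nu+N$. They contribute $\tau_i^\nu+\tau_i^{\nu+N}=L-1\le Q/N$.
- The layers outside the segments contribute at most $Q(k/2-Nn+1/2)$.

As $n\ge k/(2N)-1$, the total is at most
$$Q\Big(\frac k2+\frac32-n\Big(1-\frac1N\Big)\Big)\le Q\rho'.$$
The first two properties of Lemma 3 follow as before.

*Derandomization.* Choose $X$ by enumeration. Define $F_g$ by (8), with $M=N$ and the shorter lists. Fix $\tau_0$, then $(J_1,\tau_1),\dots,(J_{n-1},\tau_{n-1})$, and finally $J_n$. There are at most $Q$ options at each stage.

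Define $\Phi_i$ as before, now for $i=0,\dots,n$. With probability $1/N$ a gate $h$ receives a fresh carry. This contributes $\frac1{NL}\sum_sF_h(s)$ to the average of $F_h(\sigma_h)$, regardless of earlier choices. So the conditional expectation of $c(S)$ at stage $i$ is $\Phi_i$ plus a term that does not depend on the choices made. Minimizing $\Phi_i$ at each stage gives the third property within the same time bound. □

For even $k$, Proposition 6 and Theorem 8 determine the worst-case integrality gap up to an additive term $\frac{k}{2N^2}+\frac52$.

### 5.3 Other gate models and the TCT problem

Theorem 1 uses A3 only through the graph $H$. It holds for any given acyclic digraph on $\mathcal G$ that contains the gate sequence of every timing path as a path, with $k$ and $\Delta$ denoting its depth and maximum in-degree. This covers combinational circuits with multi-output gates. Round can also be applied to the reverse of $H$, so $\Delta$ may be replaced by the maximum out-degree if that is smaller.

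**Corollary 9.** *Consider feasible TCT instances of depth $k\ge2$ with at most $z\ge2$ modes per job, whose precedence relation is generated by a given acyclic digraph of maximum in-degree $\Delta$. For $0<\varepsilon\le1$ there is a deterministic $(\min\{\rho,\rho'\}+\varepsilon k)$-approximation with running time polynomial in the input size and $1/\varepsilon$. For $k\ge4$, the ratio $(\frac12-\frac1{10\Delta z})k$ is achievable in polynomial time.*

*Proof.* Delete dominated modes, sort the others by duration, and duplicate modes until every job has $z$ of them. Make each job a gate with one entering edge per predecessor, or with one edge from a new input if it has no predecessor. All its edges have the duration of the chosen mode. Then A1–A3 hold and $\theta=O(m)$. Since the instance is feasible, $T_v=T$ for all outputs. Apply Theorems 1 and 8 and Corollary 4. □

## 6 CONCLUSIONS

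For single-output gates with bounded fan-in and a bounded number of levels, $V_t$ optimization under A1 and A2 admits a ratio that is below $k/2$ by a constant factor whenever $k\ge4$. A constant number of runs of the primal-dual algorithm, interleaved with rounding, is enough to reach it. For polynomially bounded integer data, the number of delay calculations can be made independent of the circuit size.

These are worst-case results. We have not tested the algorithm on industrial designs, and the proven number of iterations is large for small $\varepsilon$. By Proposition 6, a substantially better ratio would need a stronger lower bound than the covering LP.
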